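# PIECEWISE AFFINE UNIFORM P-FUNCTIONS THAT ADMIT NO P-MATRIX REFORMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complementarity problem with a piecewise affine function becomes a linear complementarity problem when auxiliary variables are added. We ask whether, for a uniform P-function, this can always be done with a P-matrix while the original variables and the constant term are kept in place. We prove that it can in dimension two, and in every dimension for strongly monotone functions when the constant term ranges over a bounded set. In general it cannot. For every $n\ge 12$ we construct a uniform P-function with six affine pieces for which no P-matrix of any order works. This remains true if the auxiliary complementarity conditions are replaced by arbitrary scalar maximal monotone relations, such as power penalty terms. Moreover, approximating our function within $\delta$ on a fixed ball forces a condition number of the P-matrix to grow at least like a positive power of $\log(1/\delta)$. The main tool is a three-point identity between a nonlinear system built on a P-matrix and one built on its transpose.

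**Key words.** nonlinear complementarity problem, uniform P-function, P-matrix, piecewise affine function, auxiliary variables

**AMS subject classifications.** 90C33, 15B48, 47H05

## 1. Introduction

Given a continuous function $F:\mathbb R^n\to\mathbb R^n$ and a vector $q\in\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for $x\in\mathbb R^n$ with

$$x\le 0,\qquad F(x)+q\le 0,\qquad x^T(F(x)+q)=0. \tag{1.1}$$

For affine $F$ it is a linear complementarity problem (LCP). An LCP has a unique solution for every $q$ exactly when its matrix is a P-matrix [4]. The NCP has this property whenever $F$ is a uniform P-function [6]. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $[t]_+=\max\{t,0\}$, and $\mathbf 1$ is a vector of ones. Piecewise affine functions are continuous and have finitely many pieces.

Convergence rates of power penalty methods were proved for the LCP by Wang and Yang [17] and for the NCP under $\xi$-monotonicity by Huang and Wang [10]. Tian, Hu and Yang [16] replaced monotonicity by the uniform $\xi$-P property. For piecewise affine functions only $\xi=2$ can occur, and the two assumptions become strong monotonicity and the uniform P property.

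The nonlinear uniform P-function exhibited in [16, Example 2.2] is a P-matrix plus nondecreasing functions of single variables. The power penalty equation of a P-matrix LCP has the same form. Eliminating variables from such systems gives many more P-functions, and one may ask whether the nonlinear class contains anything essentially different.

The question is most concrete for piecewise affine $F$. Piecewise affine systems can be written as LCPs; see Eaves and Lemke [5] and Griewank et al. [9]. For (1.1), adding auxiliary variables $z\in\mathbb R^m$ leads to

$$\begin{pmatrix}x\\ z\end{pmatrix}\le0,\qquad M\begin{pmatrix}x\\ z\end{pmatrix}+\begin{pmatrix}a+q\\ b\end{pmatrix}\le 0,\qquad \text{the two vectors are orthogonal.} \tag{1.2}$$

We call $(M,a,b)$ a *P-matrix reformulation of $F$ for $q\in\mathcal Q$* if $M$ is a P-matrix and, for every $q\in\mathcal Q$, the $x$-part of the solution of (1.2) solves (1.1). Such a reformulation makes the pivoting methods, error bounds and penalty estimates for P-matrices available for (1.1).

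The usual conversions need not give a P-matrix, because some principal minors correspond to combinations of pieces that occur at no point $x$. There are, however, infinitely many conversions, of unbounded order. Enlarging the problem is known to help in a related case: Borzechowski et al. [2] reduce the generalized P-matrix LCP to the ordinary one. In the other direction, Foniok et al. [7] and Gao et al. [8] show that P-matrix LCPs are combinatorially special among unique sink orientations. Those comparisons are made in a fixed dimension and do not allow for auxiliary variables.

In this paper we show that the answer is negative, and that it is the step from monotonicity to the P property that makes it so.

- Every piecewise affine uniform P-function on $\mathbb R^2$ has a P-matrix reformulation for all $q$ (Theorem 2.5).
- Every piecewise affine strongly monotone function on $\mathbb R^n$ has one for $q$ in any prescribed bounded set (Theorem 2.7).
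- For every $n\ge12$ there are a uniform P-function with six affine pieces and a bounded set $\mathcal Q$ for which none exists (Corollary 4.5).

The last statement follows from our main result, Theorem 4.4. It allows arbitrary scalar monotone relations in the auxiliary variables, and it bounds the approximation error from below in terms of the conditioning of $M$, independently of $m$. To our knowledge, no obstruction valid for all $m$ was known. We do not decide the dimensions $3\le n\le 11$, nor whether uniform approximation is possible with unbounded condition numbers.

Section 2 introduces reductions of P-matrices and proves the two positive results. Section 3 establishes the three-point identity. Section 4 constructs the counterexample and proves the main theorem.

## 2. Reductions of P-Matrices

In this section we describe the functions obtained by eliminating auxiliary variables, and we show that two large classes are of this kind.

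### 2.1. Definitions and basic estimates

**Definition 2.1** ([4, 6]). A square matrix is a *P-matrix* if all its principal minors are positive. A function $F:\mathbb R^n\to\mathbb R^n$ is a *uniform P-function* if, for some $\alpha>0$,
$$\max_i\,(x_i-x_i')(F_i(x)-F_i(x'))\ge\alpha\|x-x'\|^2\quad\text{for all }x,x'.$$
It is *strongly monotone* if this holds with the sum over $i$ in place of the maximum.

A matrix $M$ is a P-matrix if and only if $v_i(Mv)_i\le0$ for all $i$ implies $v=0$ [4, Theorem 3.3.4]. Let $\mathcal T$ be the set of $m\times m$ diagonal matrices with diagonal entries in $[0,1]$. For $z,w\in\mathbb R^m$,

$$z_jw_j\le0\ \text{ for all } j\quad\Longleftrightarrow\quad z=T(z-w)\ \text{ for some }T\in\mathcal T. \tag{2.1}$$

**Definition 2.2.** Let $M=\begin{pmatrix}A&B\\ C&D\end{pmatrix}$ be a P-matrix of order $n+m$, with $A$ of order $n$. Let $\psi(s)=(\psi_1(s_1),\dots,\psi_m(s_m))$, where each $\psi_j:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz. Consider

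$$y=Ax+Bz+a,\qquad w=Cx+Dz+b,\qquad s=z-w,\qquad z=\psi(s). \tag{2.2}$$

The function $H:x\mapsto y$ is called a *reduction* of $M$. It is an *LCP reduction* if $\psi_j(s_j)=\min\{s_j,0\}$ for all $j$.

Lemma 2.3 below shows that $H$ is well defined. For an LCP reduction, the last equation of (2.2) says that $z\le0$, $w\le0$ and $z^Tw=0$. Hence $(M,a,b)$ is a P-matrix reformulation of $H$ for all $q$.

**Example 2.1.** A relation $-w_j\in N_j(z_j)$ with $N_j$ maximal monotone corresponds to $\psi_j=(I+N_j)^{-1}$. This covers free variables, bounds, and the penalty equation $\rho w_j+[z_j]_+^{1/p}=0$.

**Example 2.2.** Let $A$ be a P-matrix and $L>0$. The system $y=Ax+Lz+a$, $w=z-x$ has a P-matrix, because $z_jw_j\le0$ implies $x_jz_j\ge0$. Its reduction is $Ax+a+L\psi(x)$. Thus the function of [16, Example 2.2] agrees with a reduction on any bounded set.

For $T\in\mathcal T$ put
$$J(T)=A-B(I-T+TD)^{-1}TC,$$
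and define the condition number
$$\kappa=\kappa(M)=\max\Big\{1,\ \|M\|,\ \max_{T\in\mathcal T}\|(I-T+TD)^{-1}\|\Big\}.$$
The last term is the error bound constant of Chen and Xiang [3] for $D$.

**Lemma 2.3.** *In the setting of Definition 2.2 the following hold.*

*(a) For every $T\in\mathcal T$, the matrix $I-T+TD$ is nonsingular, $J(T)$ is a P-matrix, and $\|J(T)\|\le2\kappa^3$.*

*(b) If $v\in\mathbb R^n$, $u\in\mathbb R^m$, $T\in\mathcal T$ and $e=u-T(u-Cv-Du)$, then*
$$\|u\|\le\kappa^2\|v\|+\kappa\|e\|,\qquad \|Av+Bu-J(T)v\|\le\kappa^2\|e\|.$$

*(c) For every $x$, system (2.2) has a unique solution, and*
$$\|z'-z(x)\|\le\kappa\,\|z'-\psi(z'-Cx-Dz'-b)\|\quad\text{for all }z'\in\mathbb R^m.$$
*The map $x\mapsto(s(x),z(x))$ is $4\kappa^3$-Lipschitz.*

*Proof.* If $(I-T+TD)u=0$, then $u_j(Du)_j\le0$ for all $j$ by (2.1), so $u=0$. In (b) we have $(I-T+TD)u=e-TCv$, which gives both estimates. The bound on $\|J(T)\|$ is immediate.

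Given $v\ne0$, choose $u$ with $e=0$. The last $m$ componentwise products of $(v,u)$ and $M(v,u)$ are nonpositive by (2.1). So one of the first $n$ is positive, and these are the numbers $v_i(J(T)v)_i$. This proves (a).

Every increment of $\psi$ has the form $T\Delta s$ with $T\in\mathcal T$. Hence every increment of $z\mapsto z-\psi(z-Cx-Dz-b)$ has the form $(I-T+TD)\Delta z$, and its norm is at least $\|\Delta z\|/\kappa$. This map is therefore injective with closed range, and it is onto by invariance of domain. This gives the solution $z(x)$ and the error bound. The Lipschitz bound follows from (b) with $e=0$. □

### 2.2. Two classes that have P-matrix reformulations

Every scalar piecewise affine function on $\mathbb R^n$ can be built from affine functions by finitely many minima and maxima [15]. We record the standard way to express this with auxiliary variables.

**Lemma 2.4.** *Let each component of a function $k$ be built from affine functions by finitely many minima and maxima. Then $k$ has a representation*
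$$k(p)=A_0p+B_0z+a_0,\qquad s=C_0p+D_0z+b_0,\qquad z=\min\{s,0\},$$
*with $D_0$ strictly lower triangular and with the following property. If $u=T(C_0v+D_0u)$ with $T\in\mathcal T$, then $(A_0v+B_0u)_i=\gamma_i^Tv$, where $\gamma_i$ is a convex combination of the gradients of the affine functions used for $k_i$. If in addition $v=0$, then $u=0$.*

*Proof.* Introduce one variable for each operation, using
$$\min\{t,t'\}=t+\min\{t'-t,0\},\qquad \max\{t,t'\}=t-\min\{t-t',0\}.$$
If $\min\{\cdot,0\}$ is replaced by multiplication by a number in $[0,1]$, each operation returns a convex combination of its arguments. The last claim follows from triangularity. □

The first theorem uses McShane's extension formula [12], once for each of two sign patterns.

**Theorem 2.5.** *Every piecewise affine uniform P-function $F:\mathbb R^2\to\mathbb R^2$ is an LCP reduction of a P-matrix. In particular, it has a P-matrix reformulation for all $q\in\mathbb R^2$.*

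*Proof.* Let $L$ be a Lipschitz constant of $F$ and let $0<\varepsilon<1$. For $\sigma\in\{(1,1),(1,-1)\}$, let $\mathcal G_\sigma$ be the polytope of linear forms
$$(v,y)\mapsto\sum_{i=1}^2\sigma_i(\beta_iv_i-\beta_i'y_i),\qquad \beta_i,\beta_i'\in[\varepsilon,1],$$
and let $N_\sigma$ be their pointwise maximum.

Let $(v,y)\neq0$ be a difference of two points of the graph of $F$. Some index $i$ satisfies $v_iy_i\ge\alpha\|v\|^2$. Then $|v_i|$ and $|y_i|$ are at least $\min\{\alpha,\alpha/L\}\|v\|$, and one of $\sigma_iv_i$ and $-\sigma_iy_i$ is positive. Give that term weight $1$ and the others weight $\varepsilon$. We see that $N_\sigma(v,y)\ge0$ for all such differences once $\varepsilon$ is small enough. Fix such an $\varepsilon$.

Define $k_\sigma(p)=\inf N_\sigma(p-p')$ for $p\in\mathbb R^4$, where $p'$ runs over the graph of $F$. This function vanishes on the graph, and it is finite by subadditivity of $N_\sigma$. The infimum over one polyhedral piece of the graph is a polyhedral convex function whose increments are bounded by $N_\sigma$. It is therefore a maximum of finitely many affine functions with gradients in $\mathcal G_\sigma$. So $k_\sigma$ is a minimum of such maxima.

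Apply Lemma 2.4 to $k=(k_\sigma)_\sigma$ and consider the $2+m$ linear equations

$$A_0p+B_0z+a_0=0,\qquad z-w=C_0p+D_0z+b_0,\qquad p=(x,y). \tag{2.3}$$

Take a solution of the associated homogeneous system with $x_iy_i\le0$ and $z_jw_j\le0$ for all $i,j$. By (2.1) and Lemma 2.4, each $\mathcal G_\sigma$ contains a form that vanishes at $p$. After replacing the solution by its negative if necessary, one of the two patterns satisfies $\sigma_ix_i\ge0\ge\sigma_iy_i$ for $i=1,2$. All forms in that $\mathcal G_\sigma$ are positive at $p$ unless $p=0$. Hence $p=0$, and then $z=w=0$.

In particular, the homogeneous solution space projects injectively to $(x,z)$. Its dimension is at least $2+m$, so it is the graph of a matrix $M$, and we have just shown that $M$ is a P-matrix. For every $x$, the point $p=(x,F(x))$ and its auxiliary variables satisfy (2.3) and $z=\min\{z-w,0\}$. Thus (2.3) has the form (2.2), and its LCP reduction is $F$. □

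For monotone functions we need the following folding theorem, which goes back to Zalgaller and Krat.

**Proposition 2.6** ([11, 13]). *Let each simplex of a finite simplicial complex carry a Euclidean metric, and let these metrics agree on common faces. Then there are a finite subdivision and a continuous map into a Euclidean space that is affine and isometric on each simplex of the subdivision.*

We combine it with a quadratic form of the kind used by Minty [14] to extend monotone sets.

**Theorem 2.7.** *Let $F:\mathbb R^n\to\mathbb R^n$ be piecewise affine and strongly monotone, and let $\mathcal B$ be a compact box with nonempty interior. Then $F$ coincides on $\mathcal B$ with an LCP reduction of a P-matrix. In particular, $F$ has a P-matrix reformulation for $q$ in any prescribed bounded set.*

*Proof.* Put $F_0(x)=F(x)-\frac\alpha2x$, and triangulate $\mathcal B$ so that $F_0$ is affine on each simplex. On each simplex, $(x-x')^T(F_0(x)-F_0(x'))$ is a squared Euclidean distance. Proposition 2.6 gives a subdivision and a map $\phi$ such that

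$$\|\phi(x)-\phi(x')\|^2\le(x-x')^T(F_0(x)-F_0(x')) \tag{2.4}$$

holds with equality within each simplex. Cutting a segment into pieces and using convexity of $\|\cdot\|^2$ gives (2.4) for all $x,x'\in\mathcal B$.

Let $x^i$ be the vertices of the subdivision, and let $X,Y,\Phi$ have columns $x^i$, $F_0(x^i)$, $\phi(x^i)$. Let $\Gamma_{ij}$ be half of the right side minus the left side of (2.4) at $(x^i,x^j)$. Then $\Gamma_{ij}\ge0$, with equality if $x^i$ and $x^j$ lie in a common simplex. Expanding the products gives
$$u^T(\Gamma+Y^TX)u=\|\Phi u\|^2\ge0\quad\text{whenever }\mathbf 1^Tu=0.$$

Let $\lambda^*(x)$ be the vector of barycentric coordinates of the projection of $x$ onto $\mathcal B$, and represent $\lambda^*$ by Lemma 2.4. That lemma gives a constant $L$ such that the linearized output $u^*$ satisfies $\|u^*\|\le L\|v\|$ for every input $v$ and every $T$. Choose $\varepsilon>0$ with $\varepsilon L^2<\alpha$. For large $\beta$, the matrix $G=\Gamma+Y^TX+\beta\mathbf 1\mathbf 1^T$ satisfies $u^TGu\ge-\frac\varepsilon2\|u\|^2$ for all $u$.

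To the representation of $\lambda^*$ append
$$y=\tfrac\alpha2x+Y\lambda,\qquad \omega=G\lambda-Y^Tx-\beta\mathbf 1+\varepsilon(\lambda-\lambda^*(x)),\qquad \lambda\ge0,\ \ \omega\ge0,\ \ \lambda^T\omega=0.$$
With $(-\lambda,-\omega)$ as further components of $(z,w)$, the whole system has the form (2.2). For $x\in\mathcal B$ it is solved by $\lambda=\lambda^*(x)$ and $\omega=\Gamma\lambda^*(x)$, and then $y=F(x)$.

It remains to check the P property. Take a solution of the homogeneous linear equations in which all complementary products are nonpositive. Denote its $x$-, $\lambda$- and $\lambda^*$-parts by $v$, $u$ and $u^*$. Summing the products that involve $u$ gives
$$v^TYu\ge\tfrac\varepsilon2\|u\|^2-\varepsilon u^Tu^*\ge-\tfrac\varepsilon2L^2\|v\|^2.$$
Summing those that involve $v$ gives $\frac\alpha2\|v\|^2+v^TYu\le0$. So $v=0$. The auxiliary variables of $\lambda^*$ then vanish by Lemma 2.4, and the first inequality gives $u=0$.

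Finally, by strong monotonicity the solutions of (1.1) stay in a box when $q$ stays in a bounded set. This gives the last claim. □

## 3. A Three-Point Identity

Each increment of a reduction equals $J(T)\Delta x$ for some $T$. In this section we show that the three increments around a triangle satisfy a joint constraint.

Let $H$ be a reduction of a P-matrix $M$. Let $\mathcal I$ be a possibly empty set of indices $j$ for which $\psi_j$ is affine, with slope $\tau_j$. Put
$$\mathcal T_{\mathcal I}=\{T\in\mathcal T:\ T_{jj}=\tau_j\text{ for }j\in\mathcal I\}.$$
Superscripts $l$ are read modulo 3.

**Theorem 3.1.** *For any $x^1,x^2,x^3,\eta^1,\eta^2,\eta^3\in\mathbb R^n$ there is a reduction $H^*$ of $M^T$ with the following properties.*

*(a) For all $\eta,\eta'\in\mathbb R^n$ there is $T\in\mathcal T_{\mathcal I}$ with $H^*(\eta)-H^*(\eta')=J(T)^T(\eta-\eta')$.*

*(b) We have*
$$\sum_{l=1}^3(\eta^l)^T\big(H(x^{l+1})-H(x^{l+2})\big)=\sum_{l=1}^3H^*(\eta^l)^T(x^{l+1}-x^{l+2}).$$

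*Proof.* We look for $H^*:\eta\mapsto\zeta$ in the form

$$\zeta=A^T\eta+C^T\mu,\qquad \sigma=\mu-B^T\eta-D^T\mu,\qquad \mu=\varphi(\sigma). \tag{3.1}$$

Suppose that $(\Delta x,\Delta y,\Delta z,\Delta s)$ satisfies the homogeneous linear equations of (2.2), and that $(\eta,\zeta,\mu,\sigma)$ satisfies the linear equations of (3.1). Substitution gives

$$\eta^T\Delta y-\zeta^T\Delta x=\mu^T\Delta s-\sigma^T\Delta z. \tag{3.2}$$

Let $\Delta s^l=s(x^{l+1})-s(x^{l+2})$, and define $\Delta z^l$ likewise. Choose $t_j^l\in[0,1]$ with $\Delta z^l_j=t^l_j\Delta s^l_j$, taking $t^l_j=\tau_j$ for $j\in\mathcal I$.

Given trial vectors $\sigma^1,\sigma^2,\sigma^3\in\mathbb R^m$, let $\bar\sigma_j$ be the median of $\sigma_j^1,\sigma_j^2,\sigma_j^3$. Define a continuous function $\varphi_j$ by three conditions:

- $\varphi_j(0)=0$;
- its slope is $t_j^l$ between $\bar\sigma_j$ and $\sigma_j^l$, for $l=1,2,3$;
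- its slope is $t_j^1$ elsewhere.

The three open intervals are disjoint, so $\varphi_j$ is well defined, nondecreasing and 1-Lipschitz. It depends continuously on the trial vectors in the sense of uniform convergence on $\mathbb R$.

Solve (3.1) with this $\varphi$ at $\eta=\eta^1,\eta^2,\eta^3$. This produces three new vectors $\sigma$. By Lemma 2.3(c) for the P-matrix $M^T$, they depend continuously on the trial vectors. They are also bounded independently of the trial vectors, because the solution at $\eta=0$ is zero. Brouwer's theorem gives a fixed point, and we let $H^*$ be the corresponding reduction.

At the fixed point, $\mu_j^l=\varphi_j(\bar\sigma_j)+t_j^l(\sigma_j^l-\bar\sigma_j)$. For each $j$ it follows that
$$\sum_l\big(\mu^l_j\Delta s_j^l-\sigma_j^l\Delta z_j^l\big)=\varphi_j(\bar\sigma_j)\sum_l\Delta s_j^l-\bar\sigma_j\sum_l\Delta z_j^l=0.$$
Summing (3.2) over $l$ proves (b).

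For $j\in\mathcal I$ the function $\varphi_j$ is linear with slope $\tau_j$. So any two solutions of (3.1) satisfy $\Delta\mu=T\Delta\sigma$ for some $T\in\mathcal T_{\mathcal I}$. For arbitrary $v$, take the homogeneous solution with $\Delta x=v$ and $\Delta z=T\Delta s$. Then (3.2) gives $\Delta\eta^TJ(T)v=\Delta\zeta^Tv$, which proves (a). □

The identity involves only three values of $H^*$, but $H^*$ is defined everywhere. Evaluating it at two more points gives an inequality.

Let $c_1,c_2,c_3$ be the unit vectors of $\mathbb R^3$ and let $c_4=c_1+c_2+c_3$. In $\mathbb R^2$ put
$$r_1=(1,0),\quad r_2=(0,1),\quad r_3=(1,1),\quad r_4=(-2,-1),$$
$$p^1=(0,-1),\quad p^2=(0,0),\quad p^3=(-2,1).$$
For $k:\mathbb R^2\to\mathbb R^3$ define
$$\Theta(k)=k_1(p^2)-k_1(p^3)+k_2(p^3)-k_2(p^1)-k_3(p^1)+k_3(p^2).$$

**Proposition 3.2.** *Let $E\in\mathbb R^{n\times2}$, $\Pi\in\mathbb R^{3\times n}$ and $\varepsilon\ge0$. Assume that*
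$$c_i^T\Pi J(T)Er_i\ge-\varepsilon\qquad\text{for all }T\in\mathcal T_{\mathcal I}\text{ and }i=1,\dots,4.$$
*Then, for all $\bar x\in\mathbb R^n$ and $\varrho>0$, the function $k(p)=\varrho^{-1}\Pi H(\bar x+\varrho Ep)$ satisfies $\Theta(k)\ge-10\varepsilon$.*

*Proof.* Apply Theorem 3.1 with $x^l=\bar x+\varrho Ep^l$ and $(\eta^1,\eta^2,\eta^3)=(\Pi^Tc_1,\Pi^Tc_2,-\Pi^Tc_3)$. Put $g(c)=E^TH^*(\Pi^Tc)$. Part (b) gives
$$\Theta(k)=g(c_1)\cdot(2,-1)+g(c_2)\cdot(-2,2)+g(-c_3)\cdot(0,-1).$$
By part (a), $d_i(c):=r_i^T(g(c+c_i)-g(c))\ge-\varepsilon$ for all $c$ and $i$. Moreover,
$$\Theta(k)=2d_1(0)+2d_2(0)+2d_3(-c_3)+2d_1(c_2)+d_2(c_1)+d_4(-c_3).$$
Indeed, on the right the coefficient of $g(0)$ is $2(r_3-r_1-r_2)=0$, and that of $g(c_1+c_2)$ is $2r_1+r_2+r_4=0$. The coefficients of $g(c_1)$, $g(c_2)$ and $g(-c_3)$ are $2r_1-r_2$, $2r_2-2r_1$ and $-2r_3-r_4$, as required. The six weights sum to 10. □

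Piecewise affine functions need not obey this inequality.

**Example 3.1.** Define the positively homogeneous function $f:\mathbb R^2\to\mathbb R^3$ by

$$f(p)=\begin{pmatrix}p_1+12[-p_2]_+\\ p_2-3p_1-6[p_1]_+\\ p_2+12[p_1-p_2]_+\end{pmatrix}. \tag{3.3}$$

It is linear on six sectors. For $i=1,2,3$ the derivative of $f_i$ along $r_i$ equals 1. Inside the sectors, the derivative of $f_1+f_2+f_3$ along $r_4$ is
$$2+12\big(1_{\{p_2<0\}}+1_{\{p_1>0\}}-1_{\{p_1>p_2\}}\big)\ge2.$$
So every $U$ in the convex hull $\mathcal U$ of the six Jacobians satisfies

$$c_i^TUr_i\ge1,\qquad i=1,\dots,4. \tag{3.4}$$

However, $f(p^1)=(12,-1,11)$, $f(p^2)=0$ and $f(p^3)=(-2,7,1)$. Hence $\Theta(f)=-1$.

## 4. A Uniform P-Function That Is Not a Reduction

We first place $f$ inside a uniform P-function, in such a way that the four inequalities of Proposition 3.2 follow from positivity of principal minors. We then show that these inequalities pass to any reduction close to that function.

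### 4.1. Construction

In $\mathbb R^4$ let $\gamma=(1,1,-1,-1)^T$ and
$$N=4I-\mathbf 1\mathbf 1^T+\gamma\mathbf 1^T-\mathbf 1\gamma^T.$$
Then $N\mathbf 1=4\gamma$ and $\mathbf 1^TN=-4\gamma^T$. The symmetric part of $N$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. So the proper principal minors of $N$ are positive and $\det N\ge0$. Since $N\mathbf 1\ne0$, the matrix is nonsingular. Thus $N$ is a P-matrix.

For $S\subset\{1,2,3,4\}$, let $h^S$ be the vector supported on $S$ for which $Y^S=Nh^S+\gamma$ vanishes on $S$. If $S$ is nonempty and proper, then $h^S\notin\mathbb R\mathbf 1$. From $(h^S)^TY^S=0$ we then get
$$\mathbf 1^TY^S=-4\gamma^Th^S=4(h^S)^TNh^S>0.$$
Choose a basis $\ell_1,\ell_2,\ell_3$ of $\gamma^\perp$ consisting of vectors close to $\mathbf 1$, and put $\ell_4=\ell_1+\ell_2+\ell_3$. Then, for $i=1,\dots,4$,

$$\ell_i^TY^S>0\ \text{ if }0<|S|<4,\qquad \ell_i^TY^S=0\ \text{ if }|S|\in\{0,4\}. \tag{4.1}$$

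Choose $W\in\mathbb R^{4\times3}$ with $\ell_i^TW=c_i^T$ for all $i$, and let $R\in\mathbb R^{2\times4}$ have columns $r_1,\dots,r_4$. Let $K\in\mathbb R^{4\times4}$ have entries $0$ on the diagonal, $1$ above it and $-2$ below it. The principal minors of $K$ of orders $2,3,4$ equal $2,2,6$.

Write $x=(h,u^+,u^-)\in\mathbb R^4\times\mathbb R^4\times\mathbb R^4$, and put $t=u^++u^-$ and $d=u^+-u^-$. For parameters $\lambda,\Lambda>0$ define

$$F(x)=(Y,\ P+Q,\ P-Q),\qquad
\begin{aligned}
Y&=Nh+(\mathbf 1^Tt)\gamma+Wf(Rd),\\
P_i&=\ell_i^TY+\lambda(Kt)_i-\tfrac12d_i,\\
Q_i&=-t_i-2\cdot\mathbf 1^Th+\Lambda d_i,
\end{aligned} \tag{4.2}$$

where $i=1,\dots,4$. The function $F$ is positively homogeneous and has six linear pieces. It is linear on the 10-dimensional subspace
$$V=\{x:\ Rd=0\}.$$

Let $Ep$ be the point with $h=t=0$ and $d=(p_1,p_2,0,0)$. Let $\Pi$ send a vector of $\mathbb R^{12}$ with first block $Y$ to $(\ell_1^TY,\ell_2^TY,\ell_3^TY)$. Then

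$$\Pi F(\bar x+\varrho Ep)=\Pi F(\bar x)+\varrho f(p)\qquad\text{for }\bar x\in V,\ \varrho>0. \tag{4.3}$$

**Lemma 4.1.** *Let $J\in\mathbb R^{12\times12}$ satisfy $Jv=F(v)$ for all $v\in V$. Let $\Delta_i$ be its principal minor on $(u_i^+,u_i^-)$, and $\Delta_i'$ its principal minor on $(h,u_i^+,u_i^-)$. Regard $J$ as a linear map $(h,t,d)\mapsto(Y,P,Q)$, and let $\pi_i$ be the coefficient of $d_i$ in $P_i-\ell_i^TY$. Then*
$$\Delta_i=4\big(c_i^T\Pi JEr_i+\pi_i\big),\qquad \Delta_i'=-4\pi_i\det N.$$
*In particular,*

$$c_i^T\Pi JEr_i=\frac{\Delta_i}4+\frac{\Delta_i'}{4\det N}. \tag{4.4}$$

*Proof.* All points with $d=0$ lie in $V$, so the coefficients of $h$ and $t$ are those of (4.2). The point with $h=t=0$ and $d$ the $i$th unit vector differs from $Er_i$ by an element of $V$ at which $Y=0$. Hence the coefficient of $d_i$ in $\ell_i^TY$ is $b_i:=c_i^T\Pi JEr_i$.

Each of the two minors is 4 times the corresponding minor in the variables $(t_i,d_i)$ and outputs $(P_i,Q_i)$. Use $\ell_i^T\gamma=0$ and $K_{ii}=0$, and in the larger minor subtract $\ell_i^TY$ from the row $P_i$. This gives
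$$\frac{\Delta_i}4=\det\begin{pmatrix}0&b_i+\pi_i\\-1&*\end{pmatrix},\qquad
\frac{\Delta_i'}4=\det\begin{pmatrix}N&\gamma&*\\0&0&\pi_i\\-2\cdot\mathbf 1^T&-1&*\end{pmatrix}.$$
The first determinant is $b_i+\pi_i$. The second is $-\pi_i\det N\,(-1+2\cdot\mathbf 1^TN^{-1}\gamma)=-\pi_i\det N$, because $N^{-1}\gamma=\mathbf 1/4$. □

**Proposition 4.2.** *If $\lambda$ is large enough, and then $\Lambda$ is large enough, $F$ is a uniform P-function.*

*Proof.* For $U\in\mathcal U$, let $J_U$ be the matrix obtained by replacing $f$ with $U$ in (4.2). Every increment of $F$ equals $J_U\Delta x$ for some $U\in\mathcal U$. Since $\mathcal U$ is compact, it suffices to show that every $J_U$ is a P-matrix.

Fix a principal index set. Let $S$ be its set of $h$-indices. Let $G$ be the set of $i$ for which it contains both $u_i^+$ and $u_i^-$, and $G'$ the set of $i$ for which it contains exactly one. For $i\in G$ pass to $(t_i,d_i)$ and $(P_i,Q_i)$. This changes the minor by a positive factor.

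The parameter $\Lambda$ now occurs only on the diagonal, with coefficient 1, once for each $i\in G\cup G'$. It occurs at $d_i$ if $i\in G$ and at the retained $u_i^\pm$ if $i\in G'$. The minor is therefore
$$\sum_{Z\subset G\cup G'}\Lambda^{|G|+|G'|-|Z|}\,m_Z.$$
Here $m_Z$ is the principal minor, at $\Lambda=0$, on $h_S$, on $t_G$, and on the variables just named for $i\in Z$.

A Schur complement gives the top coefficient:
$$m_\emptyset=\det N_{SS}\cdot\det\big(\ell_i^TY^S+\lambda K_{ij}\big)_{i,j\in G}.$$
It is positive if $G=\emptyset$. It is positive for large $\lambda$ if $|G|\ge2$, by the choice of $K$. By (4.1) it is also positive if $|G|=1$ and $0<|S|<4$.

In the remaining case, $G=\{i\}$ and $|S|\in\{0,4\}$. Then $m_\emptyset=0$, and the next coefficient is $m_{\{i\}}+\sum_{j\in G'}m_{\{j\}}$. Lemma 4.1 applies to $J_U$, with $\Pi J_UE=U$ and $\pi_i=-\frac12$. Together with (3.4), it gives $m_{\{i\}}\ge\frac12$ if $|S|=0$ and $m_{\{i\}}=\frac12\det N$ if $|S|=4$.

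For $j\in G'$, eliminating $h_S$ from $m_{\{j\}}$ leaves a $2\times2$ matrix. Its diagonal does not depend on $\lambda$, and its off-diagonal entries are $\lambda K_{ij}+O(1)$ and $\lambda K_{ji}+O(1)$. Hence $m_{\{j\}}=\det N_{SS}\,(2\lambda^2+O(\lambda))$, uniformly on $\mathcal U$.

So for a large fixed $\lambda$, each of the finitely many minors is a polynomial in $\Lambda$ whose leading coefficient is bounded below by a positive number on $\mathcal U$. The other coefficients are bounded on $\mathcal U$. All minors are therefore positive for large $\Lambda$. □

From now on $\lambda$ and $\Lambda$ are fixed as in Proposition 4.2.

### 4.2. Lower bound analysis

Let $H:\mathbb R^{12}\to\mathbb R^{12}$ be a reduction of a P-matrix $M$, and let $\kappa=\kappa(M)$. We write $\xi\lesssim\xi'$ if $\xi\le(2\kappa)^c\xi'$ for a constant $c$ that depends only on $F$. In particular, $c$ does not depend on $m$.

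Lemma 4.1 cannot be applied directly to $J(T)$, because $J(T)$ need not agree with $F$ on $V$, even if $H=F$. We therefore look for a point and a scale at which the auxiliary variables are nearly affine along $V$. This is a quantitative differentiation argument of a familiar kind; see [1].

Fix an orthonormal basis $v^1,\dots,v^{10}$ of $V$, and write $X(x)=(s(x),z(x))$.

**Lemma 4.3.** *For every integer $L\ge2$ there are $\bar x\in V$ with $\|\bar x\|\le\frac12$ and $\theta\in[(2L)^{-L^4},(2L)^{-1}]$ such that the difference quotients*
$$X^i=\frac{X(\bar x+L\theta v^i)-X(\bar x-L\theta v^i)}{2L\theta}$$
*satisfy*

$$\|X(\bar x+k\theta v^i)-X(\bar x)-k\theta X^i\|\lesssim\frac\theta L \tag{4.5}$$

*for $i=1,\dots,10$ and all integers $|k|\le L$.*

*Proof.* On $V$, multiply $X-X(0)$ by a fixed Lipschitz cutoff that equals 1 on the unit ball and vanishes outside the ball of radius 2. The product $\tilde X$ has Lipschitz constant $\lesssim1$. For $0<\theta\le1$ put
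$$\delta_i^\theta(x)=\frac{\tilde X(x+\theta v^i)-\tilde X(x)}\theta,\qquad \mathcal E(\theta)=\sum_i\int_V\|\delta_i^\theta(x)\|^2\,dx\lesssim1.$$
The vector $\delta_i^{2L\theta}(x-L\theta v^i)$ is the mean of $\delta_i^\theta(x+k\theta v^i)$ over $-L\le k<L$. By translation invariance of the integral,
$$\mathcal E(\theta)-\mathcal E(2L\theta)=\int_V\sum_i\frac1{2L}\sum_{k=-L}^{L-1}\big\|\delta_i^\theta(x+k\theta v^i)-\delta_i^{2L\theta}(x-L\theta v^i)\big\|^2dx.$$

These differences telescope over $\theta=(2L)^{-j}$, $j=1,\dots,L^4$. So one of them is $\lesssim L^{-4}$. For that $\theta$, the integrand is $\lesssim L^{-4}$ at some $\bar x$ with $\|\bar x\|\le\frac12$.

All points $\bar x+k\theta v^i$ with $|k|\le L$ lie in the unit ball, where $X$ and $\tilde X$ have the same increments. By the Cauchy–Schwarz inequality,
$$\sum_{k=-L}^{L-1}\|\delta_i^\theta(\bar x+k\theta v^i)-X^i\|\lesssim\frac1L.$$
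Summing consecutive increments gives (4.5). □

We can now prove the main theorem.

**Theorem 4.4.** *Let $F:\mathbb R^{12}\to\mathbb R^{12}$ be the piecewise linear uniform P-function (4.2). There is a constant $c>0$ such that every reduction $H$ of every P-matrix $M$, of any order $12+m$, satisfies*
$$\max_{\|x\|\le1}\|H(x)-F(x)\|\ \ge\ \exp\big(-(2\kappa(M))^c\big).$$
*In particular, no reduction of a P-matrix coincides with $F$ on a neighborhood of the origin.*

*Proof.* Let $\nu\ge2$ be an integer, put $L=\nu^2$, and suppose that

$$\max_{\|x\|\le1}\|H(x)-F(x)\|\le(2L)^{-L^4}. \tag{4.6}$$

We show that $\nu\lesssim1$. Take $\bar x$ and $\theta$ from Lemma 4.3, so that $\|H-F\|\le\theta$ on the unit ball. Write $X(\bar x)=(\bar s,\bar z)$ and $X^i=(\dot s^i,\dot z^i)$. Since these are difference quotients, each $\dot z^i_j$ lies between $0$ and $\dot s^i_j$.

*Step 1: each $\psi_j$ is nearly affine on the interval swept along $V$.* Put $\beta_j=\max_i|\dot s^i_j|$, so that $\|\beta\|\lesssim1$. Let $e_j$ be the largest absolute value of an $s_j$- or $z_j$-component of the $10(2L+1)$ error vectors in (4.5). Summing their squared norms gives $\|e\|\lesssim\theta$.

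If $\beta_j>0$, choose $i$ with $|\dot s^i_j|=\beta_j$ and put $\tau_j=\dot z^i_j/\dot s^i_j\in[0,1]$. The function
$$\chi_j(\sigma)=\psi_j(\bar s_j+\sigma)-\bar z_j-\tau_j\sigma$$
is 1-Lipschitz. By the definition of $e_j$, we have $|\chi_j(k\theta\dot s^i_j)|\le2e_j$ for $|k|\le L$. These points have spacing $\theta\beta_j$, so

$$|\chi_j(\sigma)|\le\epsilon_j:=\theta\beta_j+2e_j\quad\text{for }|\sigma|\le L\theta\beta_j,\qquad\text{where }\|\epsilon\|\lesssim\theta. \tag{4.7}$$

*Step 2: replace some $\psi_j$ by affine functions.* Put $\varrho=\nu\theta$ and $x^l=\bar x+\varrho Ep^l$. These three points lie in the unit ball, since $\varrho\le\frac14$ and $\|Ep^l\|\le2$. Let $\omega_j=\max_l|s_j(x^l)-\bar s_j|$, so that $\|\omega\|\lesssim\varrho$. Define
$$\mathcal I=\{j:\ \beta_j>0,\ \ \omega_j\le L\theta\beta_j\}.$$
For $j\in\mathcal I$ replace $\psi_j$ by $s_j\mapsto\bar z_j+\tau_j(s_j-\bar s_j)$. Let $\tilde H$ be the resulting reduction of the same matrix $M$.

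By (4.7), $z(x^l)$ solves the new system at $x^l$ up to a residual of norm at most $\|\epsilon\|$. Lemma 2.3(c) and (4.6) give
$$\|\tilde H(x^l)-F(x^l)\|\lesssim\theta=\varrho/\nu.$$
Put $k(p)=\varrho^{-1}\Pi\tilde H(\bar x+\varrho Ep)$. The functional $\Theta$ vanishes on constants, so (4.3) and $\Theta(f)=-1$ yield

$$|\Theta(k)+1|\lesssim1/\nu. \tag{4.8}$$

*Step 3: $J(T)$ nearly agrees with $F$ on $V$ for $T\in\mathcal T_{\mathcal I}$.* Fix such a $T$ and any $i\in\{1,\dots,10\}$. For $j\in\mathcal I$, use (4.7) at $\sigma=L\theta\dot s^i_j$ and the definition of $e_j$ at the point $\bar x+L\theta v^i$. This gives
$$|\dot z^i_j-\tau_j\dot s^i_j|\le\frac{\epsilon_j+2e_j}{L\theta}.$$
For $j\notin\mathcal I$ we have
$$|\dot z^i_j-T_{jj}\dot s^i_j|\le\beta_j\le\frac{\omega_j}{L\theta}.$$
Together these give $\|\dot z^i-T\dot s^i\|\lesssim1/\nu$.

Now $\dot s^i=\dot z^i-Cv^i-D\dot z^i$, and $Av^i+B\dot z^i$ is the difference quotient of $H$ between $\bar x\pm L\theta v^i$. Since $F$ is linear on $V$, this quotient is within $1/L$ of $F(v^i)$. By Lemma 2.3(b),

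$$\|J(T)v^i-F(v^i)\|\lesssim1/\nu. \tag{4.9}$$

*Step 4: apply the three-point inequality.* Let $J'$ agree with $F$ on $V$ and with $J(T)$ on $V^\perp$. By (4.9), $\|J'-J(T)\|\lesssim1/\nu$, and both matrices have norm $\lesssim1$. Their principal minors therefore differ by $\lesssim1/\nu$. Those of $J(T)$ are positive by Lemma 2.3(a).

Apply (4.4) to $J'$. We obtain a number $\varepsilon\lesssim1/\nu$, independent of $T$, such that
$$c_i^T\Pi J(T)Er_i\ge-\varepsilon\qquad\text{for all }T\in\mathcal T_{\mathcal I}\text{ and }i=1,\dots,4.$$
Proposition 3.2, applied to $\tilde H$, gives $\Theta(k)\ge-10\varepsilon$. With (4.8), this proves $\nu\le(2\kappa)^{c_0}$ for a constant $c_0>0$.

Hence (4.6) fails for $\nu=\lfloor(2\kappa)^{c_0}\rfloor+1$. For this $\nu$ we have $(2\nu^2)^{-\nu^8}\ge\exp(-(2\kappa)^c)$ with a suitable constant $c$, which proves the inequality.

Finally, suppose that $H=F$ on the ball of radius $r$ about the origin. Then $x\mapsto H(rx)/r$ is a reduction of $M$, and by homogeneity it equals $F$ on the unit ball. This contradicts the inequality. □

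**Corollary 4.5.** *For every $n\ge12$ there are a uniform P-function $\hat F:\mathbb R^n\to\mathbb R^n$ with six affine pieces and a compact set $\mathcal Q\subset\mathbb R^n$ such that $\hat F$ is not a reduction of a P-matrix and has no P-matrix reformulation for $q\in\mathcal Q$.*

*Proof.* Write $x=(x',x'')\in\mathbb R^{12}\times\mathbb R^{n-12}$ and put $\hat F(x)=(F(x'+2\cdot\mathbf 1),x'')$. This is a uniform P-function with six pieces. Let $\mathcal B$ be the closed unit ball about $-2\cdot\mathbf 1$, and let $\mathcal Q=-\hat F(\mathcal B)$.

No reduction equals $\hat F$ on $\mathcal B$. Otherwise we could fix $x''=-2\cdot\mathbf 1$, discard the last $n-12$ outputs and translate $x'$. This would give a reduction of a principal submatrix that equals $F$ on the unit ball, contrary to Theorem 4.4.

Suppose that $(M,a,b)$ is a P-matrix reformulation for $q\in\mathcal Q$, and let $H$ be its LCP reduction. For $x\in\mathcal B$ and $q=-\hat F(x)$, the unique solution of (1.1) is $x$. So the solution of (1.2) is $(x,z(x))$. Since $x<0$, complementarity gives $H(x)+q=0$. Thus $H=\hat F$ on $\mathcal B$, a contradiction. □

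**Remark 4.1.** It matters that $q$ enters (1.2) only in the rows of the original variables. The solution of (1.1) is piecewise affine in $q$ for a piecewise affine uniform P-function. By Lemma 2.4 it can therefore be read off from a triangular LCP if $q$ may enter every row. For the same reason, our results imply no separation in computational complexity.

**Remark 4.2.** By Theorem 4.4, a reduction within $\delta<1$ of $F$ on the unit ball has $\kappa(M)\ge\frac12(\log(1/\delta))^{1/c}$. We do not know whether such reductions exist for every $\delta>0$. We also do not know the least dimension of a counterexample, which lies between 3 and 12.
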